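\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Pow}{\mathrm{Pow}^{+}}
\newcommand{\oc}{\overline{c}}
\newcommand{\cp}{c^{+}}
\newcommand{\BSTC}{\mathsf{BSTC}}
\newcommand{\WARP}{\textsf{WARP}}
\newcommand{\ch}{\mathtt{c}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\title{\bf Extending choice behavior with duplicate items:\\
A doubly exponential threshold for the expansion axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a partial choice, which selects a nonempty subset from each of finitely many menus. It has the $(\gamma)$-lifting property if it extends to a total choice satisfying Sen's expansion axiom $(\gamma)$. Two items are duplicates if they belong to the same menus and to the same choice sets. For the five other conditions whose lifting was characterized by Cantone, Giarlotta, Maugeri and Watson, the number of duplicates is irrelevant. We show that it matters for $(\gamma)$, and we determine up to what point. The least $t$ such that every $(\gamma)$-liftable choice with at most $k$ menus stays liftable when each class of duplicates is cut down to at most $t$ items is $2^{2^{\Theta(k)}}$. We apply this to the elimination of $k$ choice terms from formulae of Boolean set theory by unquantified conditions that depend only on $k$. Known conditions have size $O(k^2)$ for axiom $(\beta)$ and $O(k2^k)$ for axiom $(\alpha)$. For $(\gamma)$, with auxiliary variables allowed, the least possible size is $2^{2^{\Theta(k)}}$.
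\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{choice} assigns to each menu $A$ in some family a nonempty set $c(A)\subseteq A$ of selected items. Consistency of behavior is described by axioms that compare the selections from different menus. One of the basic ones is Sen's expansion axiom $(\gamma)$~\cite{Sen71}: an item selected from two menus is selected from their union. Since only a few menus are ever observed, one asks whether the observations extend to a choice on all menus that satisfies a given axiom. This is the \emph{lifting problem} of Cantone, Giarlotta, Maugeri and Watson~\cite{CGMW} (see also~\cite{CGW17}). They characterize the liftable choices for the axioms $(\alpha)$, $(\beta)$, $(\gamma)$ and \WARP, for rationalizability and, on finite ground sets, for axiom $(\rho)$.

They then use some of these characterizations to decide satisfiability in $\BSTC$, an unquantified Boolean set theory with a choice symbol. Two methods are involved. The first represents each Euler region of the menus and choice sets by a single item. The second eliminates the $k$ choice terms of a formula by adding a list of conditions that depends only on $k$. This list has size $O(k^2)$ for $(\beta)$ and $O(k2^k)$ for $(\alpha)$. Neither method is applied in~\cite{CGMW} to axiom $(\gamma)$ alone, whose lifting criterion quantifies over maps defined on families of menus.

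We determine how far the two methods can be extended to $(\gamma)$. Items in the same Euler region are \emph{duplicates}: no observation distinguishes them. Let $t_\gamma(k)$ be the least $t$ such that a $(\gamma)$-liftable choice with at most $k$ menus always stays liftable when every region is cut down to at most $t$ items. For each of the five other conditions, the corresponding number is $1$ (Proposition~\ref{prop:one}). In Section~\ref{sec:lift} we prove that
\begin{equation}\label{eq:main}
2^{2^{k/7-O(\log k)}}\;\le\; t_\gamma(k)\;\le\; 8^{\,k3^k}.
\end{equation}
More precisely, we obtain the following results.
\begin{itemize}
\item There is an explicit $(\gamma)$-liftable choice with a region whose size is doubly exponential in the number of menus, such that deleting any one item of that region makes the lifting impossible (Theorem~\ref{thm:lower}).
\item The upper bound in~\eqref{eq:main} holds for finite and infinite ground sets. Moreover, for choices with $k$ menus and $r$ regions, sizes stop mattering once \emph{all} regions have $\min(2^k,2^r)$ items (Theorem~\ref{thm:upper}). The bound $2^r$ is optimal up to a factor $O(\sqrt r)$ (Proposition~\ref{prop:sperner}).
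\end{itemize}
The second exponential is therefore caused by a trade-off: a shortage of duplicates in some regions creates a need for more duplicates in others.

Several earlier ideas are related to ours. Total choices satisfying $(\gamma)$ are represented by menu-dependent preferences in the work of Tyson~\cite{Tys08} and of Brandt and Dong~\cite{BD22}, and Lemma~\ref{lem:witness} adapts this representation to partial choices. That a model may need several copies of one alternative is familiar from the preferential models of Kraus, Lehmann and Magidor~\cite{KLM90}. In our proofs duplicates behave like the memory states of a strategy in an infinite game (see~\cite{DJW97}), with a separate memory bound at each position, and the cyclic pointer in Lemma~\ref{lem:compress} is a standard device from that area. We know of no earlier bound on $t_\gamma(k)$.

In Section~\ref{sec:sat} we deduce that the shortest list of conditions eliminating $k$ choice terms under $(\gamma)$ has size $2^{2^{\Theta(k)}}$, even with auxiliary variables. This needs no complexity-theoretic assumption. It concerns lists that depend only on $k$, like those for $(\alpha)$ and $(\beta)$, and does not bound the running time of other decision procedures. Section~\ref{sec:concl} lists open questions.

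\section{Preliminaries on choice theory}\label{sec:prelim}

We write $\Pow(U)$ for the family of nonempty subsets of $U$, and $[n]$ for $\{1,\dots,n\}$.

\begin{definition}
A \emph{choice} on $U$ is a map $c\colon\Omega\to\Pow(U)$, where $\emptyset\ne\Omega\subseteq\Pow(U)$, such that $c(A)\subseteq A$ for every \emph{menu} $A\in\Omega$. The items of $\oc(A):=A\setminus c(A)$ are \emph{rejected} from $A$. The choice is \emph{total} if $\Omega=\Pow(U)$. By a \emph{partial choice} we always mean a choice with $\Omega$ finite and $U=\bigcup\Omega$. The set $U$ may be infinite.
\end{definition}

We consider the following axioms on a total choice, where $A$ and $B$ range over all menus:
\begin{center}
\begin{tabular}{ll}
$(\alpha)$ & $A\subseteq B\;\Longrightarrow\;A\cap c(B)\subseteq c(A)$\\[2pt]
$(\beta)$ & $A\subseteq B\ \wedge\ c(A)\cap c(B)\ne\emptyset\;\Longrightarrow\;c(A)\subseteq c(B)$\\[2pt]
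$(\gamma)$ & $c(A)\cap c(B)\subseteq c(A\cup B)$\\[2pt]
$(\rho)$ & $B\cap c(A\cup B)=\emptyset\;\Longrightarrow\;c(A)\subseteq c(A\cup B)$\\[2pt]
\WARP & $A\subseteq B\ \wedge\ A\cap c(B)\ne\emptyset\;\Longrightarrow\;c(A)=A\cap c(B)$.
\end{tabular}
\end{center}
A total choice is \emph{rationalizable} if, for some asymmetric relation $\succ$, each $c(B)$ consists of the $x\in B$ such that $y\succ x$ for no $y\in B$. Below, $\F$ stands for any one of these six conditions.

\begin{definition}
Let $c$ be a partial choice, with menus listed as $A_1,\dots,A_k$. The \emph{profile} of an item is the word in $\{0,+,-\}^k$ whose $i$-th letter tells whether the item is outside $A_i$, in $c(A_i)$, or in $\oc(A_i)$. The \emph{regions} of $c$ are the classes of items with equal profiles. Two partial choices are \emph{similar} if the same profiles occur in them. We write $c\preccurlyeq c'$ if $c$ and $c'$ are similar and each region of $c$ is at most as large as the region of $c'$ with the same profile.
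\end{definition}

There are fewer than $3^k$ regions. Replacing them by arbitrary disjoint nonempty sets produces a similar choice. The same inclusions between Boolean combinations of menus and choice sets hold in similar choices, so we use the same names for their corresponding regions and unions of regions.

\section{Liftings and their thresholds}\label{sec:lift}

This section is devoted to the proof of~\eqref{eq:main}. We first define the quantity to be estimated.

\begin{definition}
An \emph{$\F$-lifting} of a partial choice $c$ is a total choice on the same ground set that extends $c$ and satisfies $\F$. If one exists, $c$ is \emph{$\F$-liftable}. For an integer $t\ge1$, the \emph{truncation} $c^{[t]}$ is the similar choice obtained by cutting every region with more than $t$ items down to $t$ items. The \emph{threshold} $t_\F(k)$ is the least $t$ such that $c^{[t]}$ is $\F$-liftable for every $\F$-liftable $c$ with at most $k$ menus.
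\end{definition}

Adding duplicates never destroys liftability.

\begin{lemma}\label{lem:mono}
If $c\preccurlyeq c'$ and $c$ is $\F$-liftable, then so is $c'$.
\end{lemma}

\begin{proof}
Let $\pi$ be a profile-preserving map from the ground set of $c'$ onto that of $c$, and let $\cp$ be an $\F$-lifting of $c$. Put $d(B):=\{x\in B:\pi(x)\in\cp(\pi[B])\}$. This is a total choice. It extends $c'$, because the menus and choice sets of $c'$ are the preimages of those of $c$. Each axiom for $d$ at $A,B$ follows from the same axiom for $\cp$ at $\pi[A],\pi[B]$. If $\succ$ rationalizes $\cp$, then the relation $\pi(y)\succ\pi(x)$ rationalizes $d$.
\end{proof}

For five of the six conditions, removing duplicates is harmless too.

\begin{proposition}\label{prop:one}
If $\F$ is $(\alpha)$, $(\beta)$, $(\rho)$, \WARP\ or rationalizability, then $t_\F(k)=1$ for all $k\ge1$.
\end{proposition}

\begin{proof}
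A partial choice is $(\beta)$-liftable if and only if $(\beta)$ holds for all pairs of its menus~\cite[Theorem~2]{CGMW}, and this is invariant under similarity.

In the other cases, let $\cp$ be an $\F$-lifting of $c$. Let $V$ contain one item of each region, and let $\pi\colon U\to V$ preserve profiles. The total choice $B\mapsto\pi[\cp(\pi^{-1}[B])]$ on $V$ extends $c^{[1]}$. It inherits $(\alpha)$, $(\rho)$ or \WARP\ from $\cp$, since $\pi[\pi^{-1}[A]\cap Z]=A\cap\pi[Z]$ for all $A\subseteq V$ and $Z\subseteq U$.

Finally, let $\succ$ rationalize $\cp$. Every nonempty set has a maximal item, so there is an ordinal-valued map $h$ such that $y\succ x$ implies $h(y)<h(x)$. Let $V$ contain an item of least $h$-value from each region. For $u,v\in V$, put $u\succ'v$ if $y\succ v$ for some $y$ in the region of $u$. Then $u\succ'v$ implies $h(u)<h(v)$, so $\succ'$ rationalizes a total choice on $V$. This choice extends $c^{[1]}$, because menus are unions of regions.
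\end{proof}

Axiom $(\gamma)$ behaves differently. In the next example, selected items are underlined.

\begin{example}\label{ex:small}
Define a choice with five menus on $\{a,b,x,z\}$ by
\[
\underline a\,\underline z\,,\qquad \underline b\,\underline z\,,\qquad a\,\underline x\,\underline z\,,\qquad b\,\underline x\,\underline z\,,\qquad \underline a\,\underline b\,x\,.
\]
A $(\gamma)$-lifting cannot select $a$ from $\{a,x\}$, since it would then select $a$ from $\{a,x,z\}$. So it selects $x$ from $\{a,x\}$, and likewise from $\{b,x\}$. It follows that it selects $x$ from $\{a,b,x\}$, a contradiction. However, the choice becomes $(\gamma)$-liftable when $x$ is given one duplicate: this is the case $r=4$ of Proposition~\ref{prop:sperner}.
\end{example}

\subsection{Lifting of axiom $(\gamma)$ by witnesses}\label{sec:witness}

We shall use a criterion in which each rejection is attributed to a single item of the menu.

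\begin{definition}
Let $c$ be a partial choice with domain $\Omega$. For $A\in\Omega$ and $x\in\oc(A)$, put
\[
W(x,A):=A\setminus\bigcup\{B\in\Omega: B\subseteq A,\ x\in c(B)\}.
\]
A \emph{witness map} assigns to each such pair an item $y=w(x,A)\in W(x,A)$. We then call $x\xrightarrow{A}y$ an \emph{arc}. A \emph{layer} is a nonempty intersection of one or more menus. The arc $x\xrightarrow{A}y$ \emph{lies in} the layer $S$ if $\{x,y\}\subseteq S\subseteq A$. The map $w$ is \emph{ranked} if for each layer $S$ there is an ordinal-valued map $h_S$ on $U$ such that $h_S(y)<h_S(x)$ for every arc $x\xrightarrow{A}y$ lying in $S$.
\end{definition}

The set $W(x,A)$ is a union of regions. It depends only on $A$ and on the region of $x$, and it is the same for similar choices.

Closed walks always have positive length. A closed walk of arcs \emph{escapes} if it visits an item that is outside the menu of one of its arcs. Equivalently, there is no layer in which all of its arcs lie. Thus, when $U$ is finite, $w$ is ranked if and only if every closed walk escapes.

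\begin{lemma}\label{lem:witness}
A partial choice is $(\gamma)$-liftable if and only if it has a ranked witness map.
\end{lemma}

\begin{proof}
\emph{(Necessity).} Let $\cp$ be a $(\gamma)$-lifting. For each layer $S$, put $S_0:=S$ and $S_{\xi+1}:=S_\xi\setminus\cp(S_\xi)$, taking intersections at limit ordinals and stopping at the empty set. Each $x\in S$ belongs to $\cp(S_\xi)$ for exactly one $\xi$, which we call $h_S(x)$. Put $h_S:=0$ outside $S$.

Given $A\in\Omega$ and $x\in\oc(A)$, let $C$ be the union of the following subsets of $A$:
\begin{itemize}[nosep]
\item the menus $B\in\Omega$ with $B\subseteq A$ and $x\in c(B)$;
\item the sets $S_{h_S(x)}$, where $S$ is a layer with $x\in S\subseteq A$.
\end{itemize}
This family is finite and nonempty, and $\cp$ selects $x$ from each of its members. By $(\gamma)$ we have $x\in\cp(C)$, so $C\ne A$. Pick $y=w(x,A)$ in $A\setminus C$. Then $y\in W(x,A)$. If the resulting arc lies in $S$, then $y\in S\setminus S_{h_S(x)}$, and so $h_S(y)<h_S(x)$.

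\emph{(Sufficiency).} Given a ranked witness map, put
\[
\cp(B):=\{x\in B:\text{there is no arc }x\xrightarrow{A}y\text{ with }y\in B\subseteq A\}\qquad(B\in\Pow(U)).
\]
If no menu of $\Omega$ contains $B$, then $\cp(B)=B$. Otherwise, let $S$ be the intersection of those that do. An item of $B$ with least $h_S$-value belongs to $\cp(B)$. Hence $\cp$ is a total choice.

Let $B\in\Omega$. If $x\in\oc(B)$, the arc $x\xrightarrow{B}w(x,B)$ shows that $x\notin\cp(B)$. If $x\in c(B)$, then $W(x,A)$ is disjoint from $B$ for every menu $A\supseteq B$ rejecting $x$, so $x\in\cp(B)$. Hence $\cp$ extends $c$.

Finally, let $x\in B\cap B'$ and $x\notin\cp(B\cup B')$. There is an arc $x\xrightarrow{A}y$ with $y\in B\cup B'\subseteq A$. The same arc excludes $x$ from $\cp(B)$ or from $\cp(B')$. This proves $(\gamma)$.
\end{proof}

As a first application, we generalize Example~\ref{ex:small}.

\begin{proposition}\label{prop:sperner}
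For every $r\ge4$ there is a partial choice with $r$ regions, one of which is $X$, such that a similar choice is $(\gamma)$-liftable if and only if $|X|\ge\binom{r-2}{\lfloor r/2\rfloor-1}$ holds in it.
\end{proposition}

\begin{proof}
Put $d:=\lfloor r/2\rfloor-1$. The regions are $X$, $Z$, and $r-2$ \emph{ordinary} regions. Let $D$ range over the unions of exactly $d$ ordinary regions, and $E$ over the unions of more than $d$ ordinary regions. Define
\[
c(D\cup Z):=D\cup Z,\qquad c(D\cup X\cup Z):=X\cup Z,\qquad c(E\cup X):=E.
\]

\emph{(Necessity).} A $(\gamma)$-lifting selects no item of $D$ from $D\cup X$, since it would select the same item from $D\cup X\cup Z$. So it selects some $x_D\in X$. If $x_D=x_{D'}$ with $D\ne D'$, this item is selected from $D\cup D'\cup X$, contrary to the definition of $c$. Hence $|X|\ge\binom{r-2}{d}$.

\emph{(Sufficiency).} By Lemma~\ref{lem:mono}, we may assume that $X$ consists of distinct items $x_D$, one for each $D$, and that the other regions are singletons. For $y\in D$ we have $W(y,D\cup X\cup Z)=X$, and we take $x_D$ as the witness. We also have $W(x_D,E\cup X)=E\cup X$, and we take a witness in $E\setminus D$. Every closed walk contains an arc with a menu $D\cup X\cup Z$. This arc ends at $x_D$, so the next one ends outside that menu. Thus every closed walk escapes, and Lemma~\ref{lem:witness} applies.
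\end{proof}

\subsection{Lower bound for axiom $(\gamma)$}\label{sec:lower}

We describe the example in an auxiliary language, which can be translated into choices with very few menus.

\begin{definition}
An \emph{$s$-network} consists of a finite set of \emph{nodes}, partitioned into \emph{blocks}, and a nonempty finite set of \emph{links}. Each link has a source node and a target block, and it may carry one \emph{mark} $(i,\delta)\in[s]\times\{0,1\}$. Each node is the source of at most three links.

A \emph{weighting} $\omega$ gives each node $v$ a finite number $\omega(v)\ge1$ of \emph{copies}. A \emph{wiring} draws, for each copy of a node $v$ and each link with source $v$, one edge from that copy to a copy of some node in the target block. The edge inherits the mark of the link. A walk is \emph{consistent} if there is no $i$ for which it carries both $(i,0)$ and $(i,1)$. A wiring is \emph{sound} if it has no consistent closed walk, and $\omega$ is \emph{feasible} if it admits a sound wiring.
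\end{definition}

\begin{lemma}\label{lem:realize}
Fix an $s$-network with at most $\binom{\ell}{\lfloor\ell/2\rfloor}$ blocks and links altogether. Take a weighting $\omega$, and give each link a positive finite number of copies too. There is a partial choice $c$ with at most $2s+8+5\ell$ menus, whose ground set consists of all the copies and finitely many further items, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item copies of the same node or link have the same profile, and changing the numbers of copies only adds or deletes items with the corresponding profiles;
\item if $c$ is $(\gamma)$-liftable, then $\omega$ is feasible;
\item if $\omega$ is feasible and each link has as many copies as its source, then $c$ is $(\gamma)$-liftable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cN$ be the set of copies of nodes, $\cK$ the set of copies of links, and $\cK_{i,\delta}$ the set of copies of links marked $(i,\delta)$. A \emph{cell} is the set of all copies of one link, or the set of all copies of the nodes of one block. Give the cells distinct \emph{codes}, which are subsets of $[\ell]$ of size $\lfloor\ell/2\rfloor$. For $j\in[\ell]$, let $G_j$ be the union of the cells whose code contains $j$. No code is contained in another, so every cell $T$ satisfies
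\begin{equation}\label{eq:code}
\bigcup\{G_j:G_j\cap T=\emptyset\}=(\cN\cup\cK)\setminus T.
\end{equation}

Number the links leaving each node. For each \emph{slot} $\sigma\in[5]$, we define disjoint sets $X_\sigma,Y_\sigma$, and a cell $T_\sigma(x)\subseteq Y_\sigma$ for every $x\in X_\sigma$.
\begin{itemize}
\item For $\sigma\le3$, the set $X_\sigma$ consists of the copies of the nodes that have a $\sigma$-th link. Here $Y_\sigma:=\cK$, and $T_\sigma(x)$ is the cell of that link.
\item We put $X_5:=\bigcup_{i}\cK_{i,1}$ and $X_4:=\cK\setminus X_5$. For these two slots $Y_\sigma:=\cN$, and $T_\sigma(x)$ is the cell of the target block of the link of which $x$ is a copy.
\end{itemize}

Add new items $z_1,\dots,z_5$, $z'_1,\dots,z'_4$ and $z''_1,\dots,z''_s$, called \emph{tags}. There are three kinds of menus.
\begin{itemize}
\item \emph{Main menus.} Slot $\sigma\le4$ has one main menu $D_\sigma$, and slot $5$ has main menus $E_1,\dots,E_s$:
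\begin{align*}
D_\sigma&:=\cN\cup\cK\cup\{z_\sigma,z'_\sigma\}, & \oc(D_\sigma)&:=X_\sigma,\\
E_i&:=\cN\cup(\cK\setminus\cK_{i,0})\cup\{z_5,z''_i\}, & \oc(E_i)&:=\cK_{i,1}.
\end{align*}
\item \emph{Cover menus.} Each main menu $A$ of slot $\sigma$ has the cover $A\setminus Y_\sigma$, which rejects nothing.
\item \emph{Address menus.} For each $j\in[\ell]$, slot $\sigma$ has the menu $X_\sigma\cup(Y_\sigma\cap G_j)\cup\{z_\sigma\}$. It rejects exactly those $x\in X_\sigma$ whose cell $T_\sigma(x)$ it contains.
\end{itemize}
Only address menus of the same slot can coincide, and then they reject the same items. Tags are never rejected. So $c$ is a choice with at most $2(s+4)+5\ell$ menus, and (a) is clear.

Each $x\in X_\sigma$ is rejected from exactly one main menu of slot $\sigma$, which we call $A_\sigma(x)$. Because of the tags, the menus properly contained in $A_\sigma(x)$ are exactly its cover and the address menus of slot $\sigma$. The item $x$ is selected from the cover, and from those address menus for which $G_j\cap T_\sigma(x)=\emptyset$. By~\eqref{eq:code},
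\begin{equation}\label{eq:W}
W(x,A_\sigma(x))=T_\sigma(x).
\end{equation}
Next, let $B$ be an address menu of slot $\sigma$ that rejects $x$. All menus contained in $B$ are address menus of that slot, and those selecting $x$ are disjoint from $T_\sigma(x)$. Hence
\begin{equation}\label{eq:W2}
T_\sigma(x)\subseteq W(x,B)\qquad\text{and}\qquad B\subseteq A_\sigma(x).
\end{equation}

Take any witness map and a closed walk that uses only main menus. By~\eqref{eq:W}, the walk alternates between $\cN$ and $\cK$. It uses $E_i$ exactly when it visits $\cK_{i,1}$. The only copies missing from a main menu are those of $\cK_{i,0}$, which are missing from $E_i$. Therefore
\begin{equation}\label{eq:escape}
\text{such a walk escapes if and only if it visits both $\cK_{i,0}$ and $\cK_{i,1}$ for some $i$.}
\end{equation}

To prove (b), take a ranked witness map, which exists by Lemma~\ref{lem:witness}. For $\sigma\le3$ and $x\in X_\sigma$, let $y:=w(x,D_\sigma)$. Draw the $\sigma$-th edge of $x$ to the witness of $y$ in the unique main menu rejecting $y$. By~\eqref{eq:W}, this is a wiring. By~\eqref{eq:escape}, a consistent closed walk in it would give a closed walk of arcs that does not escape. So the wiring is sound.

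To prove (c), take a sound wiring, and identify the copies of each link with the edges drawn for that link. In all menus of slot $\sigma\le3$ rejecting a copy $x$ of a node, let the witness of $x$ be its $\sigma$-th edge. In all menus rejecting an edge, let the witness of that edge be its endpoint. By~\eqref{eq:W} and~\eqref{eq:W2}, this is a witness map. Given a closed walk of arcs, replace each address menu by the corresponding larger menu $A_\sigma(x)$. The new walk traces a closed walk of the wiring, so it escapes by~\eqref{eq:escape}. The original walk has the same items and smaller or equal menus, so it escapes as well. Now apply Lemma~\ref{lem:witness}.
\end{proof}

We next build a network with $2^s-1$ levels, in which the number of copies has to double from one level to the next. The intended wiring follows a depth-first traversal of a binary tree: copies of the nodes $P$ enter subtrees, and copies of the nodes $Q$ leave them. At each level, the order in which two siblings are visited is governed by a parity of marks. Using parities allows $s$ indices to serve exponentially many levels.

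Put $L:=2^s-1$, and list the nonempty subsets of $[s]$ as $I_1,\dots,I_L$ in order of nonincreasing size. Thus
\begin{equation}\label{eq:I}
I_i\not\subseteq I_j\qquad\text{whenever } i<j.
\end{equation}

\begin{definition}
The $s$-network $\mathfrak N_s$ has two nodes $P_0,Q_0$ of level $0$. For $j\in[L]$, its nodes of level $j$ are
\[
P_j^b,\qquad Q_j^b,\qquad M_j^b(g,\varepsilon)\qquad\qquad(b,\varepsilon\in\{0,1\},\ \ 0\le g\le|I_j|).
\]
The $Q$-nodes of level $j\ge0$ form a block $\mathbf Q_j$. Every other node is a block by itself. For $j\in[L]$ and $b\in\{0,1\}$, there are the following links:
\begin{enumerate}[label=(L\arabic*),nosep,leftmargin=3em]
\item from each $P$-node of level $j-1$ to $P_j^b$;
\item from $P_j^b$ to $\mathbf Q_j$, and from $Q_j^b$ to $\mathbf Q_{j-1}$;
\item from $Q_j^b$ to $M_j^b(0,0)$, and from $M_j^b(|I_j|,b)$ to $P_j^{1-b}$;
\item from $M_j^b(g-1,\varepsilon)$ to $M_j^b(g,\varepsilon\oplus\delta)$, for $1\le g\le|I_j|$ and $\varepsilon,\delta\in\{0,1\}$.
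\end{enumerate}
Here $\oplus$ is addition modulo $2$. The link in (L4) is marked $(i,\delta)$, where $i$ is the $g$-th element of $I_j$. All other links are unmarked. The weighting $\omega_s$ gives one copy to each node of level $0$, and $2^{j-1}$ copies to each node of level $j\ge1$.
\end{definition}

In a wiring of $\mathfrak N_s$, a \emph{passage} is a walk from a copy of $Q_j^b$ to a copy of $P_j^{1-b}$ through copies of $M$-nodes only. Its marks form the graph of a map $\mu\colon I_j\to\{0,1\}$ whose \emph{parity} $\bigoplus_{i\in I_j}\mu(i)$ equals $b$. Conversely, for every copy of $Q_j^b$ and every such $\mu$, there is a passage that starts at that copy and carries $\mu$.

\begin{lemma}\label{lem:feasible}
The weighting $\omega_s$ is feasible.
\end{lemma}

\begin{proof}
Index the copies of each node of level $j\ge1$ by the words $u\in\{0,1\}^{j-1}$. Write $p_{ub}$ and $q_{ub}$ for the copies of $P_j^b$ and $Q_j^b$ with index $u$. For the empty word $u$, let $p_u$ and $q_u$ be the copies of $P_0$ and $Q_0$. For (L1) and (L2), draw the edges
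\[
p_u\to p_{ub},\qquad p_{ub}\to q_{ub},\qquad q_{ub}\to q_u.
\]
Let the edges for (L3) and (L4) preserve the index. Then every passage from $q_{ub}$ ends at $p_{u(1-b)}$.

Suppose that there is a consistent closed walk. Extend its marks to a map $\lambda\colon[s]\to\{0,1\}$, and let $b_j$ be the parity of $\lambda$ on $I_j$. The links (L4) increase $g$, so the walk cannot stay among the $M$-nodes. It therefore decomposes into passages and edges of the three displayed forms. Each of its passages of level $j$ starts at some $q_{ub_j}$.

Traverse the tree of binary words of length at most $L$ depth-first, visiting $ub_j$ before its sibling whenever $u$ has length $j-1$. Assign to $p_u$ the time at which the subtree of $u$ is entered, and to $q_u$ the later time at which it is left. Time increases along every piece of the decomposition. This is impossible on a closed walk.
\end{proof}

\begin{lemma}\label{lem:rigid}
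If a weighting $\omega\le\omega_s$ is feasible, then $\omega(P_j^b)=2^{j-1}$ for all $j\in[L]$ and $b\in\{0,1\}$.
\end{lemma}

\begin{proof}
Fix a sound wiring for $\omega$. We prove the following statement by induction on $j=0,\dots,L$. Since $\omega\le\omega_s$, it implies the lemma.

\smallskip
\noindent\textsc{Claim:} The copies of the $P$-nodes of level $j$ can be listed without repetition as $p_u$, and those of the $Q$-nodes of level $j$ as $q_u$, where $u$ ranges over $\{0,1\}^j$, so that the following holds. For all $u\ne u'$ there are $i\in[j]$ and $b\in\{0,1\}$ such that, for every $\mu\colon I_i\to\{0,1\}$ of parity $b$, some walk from $q_{u'}$ to $p_u$ carries exactly the marks $\mu$.
\smallskip

The case $j=0$ is trivial. Assume the Claim for some $j<L$. We first observe:
\begin{equation}\label{eq:star}
\text{if a consistent walk from $p_u$ to $q_{u'}$ has all its marks in $I_{j+1}\times\{0,1\}$, then $u=u'$.}
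\end{equation}
Indeed, suppose $u\ne u'$, and take $i$ and $b$ from the Claim. By~\eqref{eq:I}, the set $I_i$ has an element outside $I_{j+1}$. Hence some $\mu\colon I_i\to\{0,1\}$ agrees with the marks of the walk and has parity $b$. Appending the corresponding walk from $q_{u'}$ to $p_u$ gives a consistent closed walk, contrary to soundness.

For $u\in\{0,1\}^j$ and $b\in\{0,1\}$, let $p_{ub}$ be the copy of $P_{j+1}^b$ to which $p_u$ is wired. Let $q_{ub}$ be the copy of a node of $\mathbf Q_{j+1}$ to which $p_{ub}$ is wired. In turn, $q_{ub}$ is wired to some $q_{u'}$, and $u'=u$ by~\eqref{eq:star}. We thus have unmarked edges
\begin{equation}\label{eq:path}
p_u\to p_{ub}\to q_{ub}\to q_u.
\end{equation}
Following the edges for (L2), we can recover $u$ from either $p_{ub}$ or $q_{ub}$. So, for fixed $b$, the $2^j$ copies $p_{ub}$ are distinct. Since $\omega(P_{j+1}^b)\le2^j$, they are \emph{all} the copies of $P_{j+1}^b$.

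Now let $q_{ub}$ be a copy of $Q_{j+1}^{e}$, and take any passage starting at it. By what we have just proved, the passage ends at $p_{u'(1-e)}$ for some $u'$. By~\eqref{eq:path}, it extends by unmarked edges to a walk from $p_u$ to $q_{u'}$. Hence $u'=u$ by~\eqref{eq:star}. If $e\ne b$, the passage ends at $p_{ub}$, and together with the edge $p_{ub}\to q_{ub}$ it forms a consistent closed walk. Therefore $e=b$. It follows that the $2^{j+1}$ copies $q_{ub}$ are distinct, so they are all the copies of the $Q$-nodes of level $j+1$. It also follows that every passage from $q_{ub}$ ends at $p_{u(1-b)}$.

It remains to find the walks from $q_{u'b'}$ to $p_{ub}$ when $ub\ne u'b'$. If $u\ne u'$, extend the walks given by the inductive hypothesis by the edges $q_{u'b'}\to q_{u'}$ and $p_u\to p_{ub}$. If $u=u'$, use the passages from $q_{ub'}$, which carry all maps on $I_{j+1}$ of parity $b'$.
\end{proof}

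Combining the last three lemmas gives the example.

\begin{theorem}\label{thm:lower}
For every $s\ge2$ there is a $(\gamma)$-liftable choice on a finite ground set, with at most $7s+O(\log s)$ menus, which has a region $R$ of at least $2^{2^s-2}$ items such that deleting any one item of $R$ leaves a choice that is not $(\gamma)$-liftable. Consequently,
\[
t_\gamma(k)\ge2^{2^{k/7-O(\log k)}}.
\]
\end{theorem}

\begin{proof}
The network $\mathfrak N_s$ has $O(s2^s)$ nodes and links. Since $\binom{\ell}{\lfloor\ell/2\rfloor}\ge2^\ell/(\ell+1)$, Lemma~\ref{lem:realize} applies with $\ell=s+O(\log s)$. Apply it to $\omega_s$, giving each link as many copies as its source. The resulting choice $c$ has at most $7s+O(\log s)$ menus, and it is $(\gamma)$-liftable by Lemmas~\ref{lem:feasible} and~\ref{lem:realize}(c).

Let $R$ be the region containing the $2^{L-1}=2^{2^s-2}$ copies of $P_L^0$. If one of these copies is deleted, the choice is no longer $(\gamma)$-liftable, by Lemmas~\ref{lem:rigid} and~\ref{lem:realize}(a,b). Deleting any other item of $R$ gives the same choice up to renaming. By Lemma~\ref{lem:mono}, $c^{[t]}$ is not $(\gamma)$-liftable for any $t<|R|$. For a given large $k$, we can take $s=k/7-O(\log k)$.
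\end{proof}

\subsection{Upper bound for axiom $(\gamma)$}\label{sec:upper}

We now show that the growth in Theorem~\ref{thm:lower} is the largest possible, apart from the constant in the top exponent. The main step shrinks some regions while leaving the others as they are.

\begin{lemma}\label{lem:compress}
Let $c$ be a $(\gamma)$-liftable partial choice with $m$ layers. Let $N$ be a finite set of items which is a union of regions, possibly empty. Then there is a $(\gamma)$-liftable choice $c'$ similar to $c$ in which the regions inside $N$ are unchanged, and every other region has at most $m^3|N|+m$ items.
\end{lemma}

\begin{proof}
Fix a ranked witness map $w$ for $c$, with ranks $h_S$, and a cyclic order on the layers.

An \emph{interval} is a nonempty family of the form $\{S: S\text{ is a layer},\ S'\subseteq S\subseteq S''\}$, where $S'$ and $S''$ are layers. There are at most $m^2$ intervals. Nonempty intersections of layers are layers. Hence a nonempty intersection of two intervals is an interval, and the set $\Lambda(e)$ of layers in which an arc $e$ lies is an interval.

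A \emph{record} is either \emph{blank} or a pair $(o,\Lambda)$, where $o\in N$ and $\Lambda$ is an interval. An item $y$ \emph{respects} $(o,\Lambda)$ if $h_S(y)<h_S(o)$ for all $S\in\Lambda$. Every item respects the blank record. Informally, $o$ is the last item of $N$ visited by a walk, and $\Lambda$ collects the layers that the walk has not left since then.

A \emph{state} is a triple $(R,\tau,S^*)$, where $R$ is a region outside $N$, $\tau$ is a record respected by some item of $R$, and $S^*$ is a layer, called the \emph{pointer}. As its \emph{representative} we fix an item of least $h_{S^*}$-value among the items of $R$ that respect $\tau$. Items of $N$ represent themselves. Let $c'$ be obtained by replacing each region $R$ outside $N$ by the set of states with first component $R$. This set is nonempty and has at most $(m^2|N|+1)m$ elements.

We define a witness map $w'$ for $c'$. Let an item $\xi$ of $c'$ be rejected from $A$, and let $x$ be its representative. Let $e$ be the arc $x\xrightarrow{A}y$ of $w$. If $y\in N$, put $w'(\xi,A):=y$. Otherwise, $w'(\xi,A)$ is the state whose region is that of $y$ and whose record and pointer are as follows.
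\begin{itemize}
\item If $\xi\in N$, the record is $(\xi,\Lambda(e))$ and the pointer is arbitrary.
\item If $\xi=(R,\tau,S^*)$, the record is $(o,\Lambda\cap\Lambda(e))$ when $\tau=(o,\Lambda)$ and this intersection is nonempty, and it is blank otherwise. The pointer stays at $S^*$ if $S^*\in\Lambda(e)$, and advances to the next layer otherwise.
\end{itemize}
In each case $y$ respects the new record, so the triple is a state. The new arc has the same menu as $e$ and joins the same regions. Thus $w'$ is a witness map, and the new arc lies exactly in the layers of $\Lambda(e)$.

Suppose that all arcs of some closed walk of $w'$ lie in one layer $S$. Assume first that the walk meets $N$, and let $o,o'$ be consecutive visits to $N$. Every state between them has a record $(o,\Lambda)$ with $S\in\Lambda$. So the representative $x$ of the item just before $o'$ satisfies $h_S(o')<h_S(x)\le h_S(o)$. Hence $h_S$ strictly decreases from each visit to $N$ to the next, which is impossible.

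Assume now that the walk avoids $N$. If the pointer ever advances, it makes a full turn. In particular, it advances from $S$ along some arc, and that arc does not lie in $S$. Hence the pointer never advances, and all arcs lie in its constant value $S^*$. Consider one step, with $x$ and $y$ as above, and let $x'$ represent the new state. Since $y$ respects the new record,
\[
h_{S^*}(x')\le h_{S^*}(y)<h_{S^*}(x).
\]
This cannot hold at every step of a closed walk.

So every closed walk of $w'$ escapes. The ground set of $c'$ is finite, and Lemma~\ref{lem:witness} applies.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $c$ be a $(\gamma)$-liftable partial choice with $k$ menus and $r$ regions, on a finite or infinite ground set.
\begin{enumerate}[label=(\alph*),nosep]
\item Every similar choice whose regions all have at least $\min(2^k,2^r)$ items is $(\gamma)$-liftable.
\item The truncation $c^{[t]}$ is $(\gamma)$-liftable for $t=8^{kr}$. Consequently, $t_\gamma(k)\le8^{\,k3^k}$.
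\end{enumerate}
\end{theorem}

\begin{proof}
A layer is both an intersection of menus and a nonempty union of regions, so the number $m$ of layers is less than $\min(2^k,2^r)$. Part (a) follows from Lemma~\ref{lem:compress} with $N=\emptyset$ and Lemma~\ref{lem:mono}.

For (b), note that $m^3+1\le8^k$. Let $n_1\le\dots\le n_r$ be the cardinalities of the regions, and put $\nu_i:=n_1+\dots+n_i$, with $\nu_0=0$. Let $j\in\{0,\dots,r\}$ be largest such that $n_i\le m^3(\nu_{i-1}+1)$ for all $i\in[j]$. By induction, $\nu_j+1\le(m^3+1)^j\le t$. If $j=r$, then $c^{[t]}=c$.

Otherwise, apply Lemma~\ref{lem:compress} with $N$ the union of the first $j$ regions. In the resulting choice $c'$, each remaining region has at most $m^3(\nu_j+1)$ items. This number is less than $n_{j+1}$, and at most $(m^3+1)^{j+1}\le t$. Hence $c'\preccurlyeq c^{[t]}$, and Lemma~\ref{lem:mono} completes the proof.
\end{proof}

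Since $\binom{r-2}{\lfloor r/2\rfloor-1}=\Theta(2^r/\sqrt r)$, Proposition~\ref{prop:sperner} shows that the bound $2^r$ in (a) is optimal up to a factor $O(\sqrt r)$.

\section{The satisfiability problem under axiom $(\gamma)$}\label{sec:sat}

We now apply these bounds to the elimination of choice terms.

\subsection{Syntax and semantics of $\BSTC$}

We recall the language of~\cite[Section~4]{CGMW}. Terms of $\BSTC^-$ are built by $\cup$, $\cap$ and $\setminus$ from set variables, the constant $\varnothing$, and singletons $\{x\}$ of individual variables. Formulae are propositional combinations of atoms $T=T'$ and $T\subseteq T'$. Membership and finite enumerations are abbreviations. The language $\BSTC$ also allows terms $\ch(T)$. A formula is \emph{$\F$-satisfiable} if it holds in a universe in which $\ch$ is interpreted as a total choice satisfying $\F$.

As in~\cite{CGMW}, we consider \emph{complete choice-flat} formulae $\varphi$. This means that the choice terms $\ch(T_1),\dots,\ch(T_k)$ of $\varphi$ are not nested, and that $\varphi$ has among its conjuncts
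\[
\varnothing\ne\ch(T_i),\qquad \ch(T_i)\subseteq T_i,\qquad T_i=T_j\Rightarrow\ch(T_i)=\ch(T_j)\qquad(i,j\in[k]).
\]
Reading the choice terms as set variables gives a $\BSTC^-$-formula $\varphi^-$. In a model of $\varphi^-$, the values of the terms $T_i$ and $\ch(T_i)$ form a partial choice $c$, on some subset $U$ of the universe. It extends to a total choice on the universe satisfying $(\gamma)$ if and only if it is $(\gamma)$-liftable. Indeed, such an extension can be restricted to $\Pow(U)$, and a lifting can be extended by selecting every item from each set not contained in $U$.

\begin{definition}
An \emph{$\F$-scheme for $k$ terms} is a $\BSTC^-$-formula $\Gamma(X_1,\dots,X_k,Y_1,\dots,Y_k)$, possibly with further \emph{auxiliary} variables, with the following property. Every complete choice-flat formula $\varphi$ with choice terms $\ch(T_1),\dots,\ch(T_k)$ is $\F$-satisfiable if and only if the $\BSTC^-$-formula
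\[
\varphi^-\wedge\Gamma\big(T_1,\dots,T_k,\ch(T_1),\dots,\ch(T_k)\big)
\]
is satisfiable. The auxiliary variables are taken not to occur in $\varphi$.
\end{definition}

The $(\beta)$- and $(\alpha)$-reductions of~\cite[Section~4.3]{CGMW} are schemes in this sense. They have no auxiliary variables, and their sizes are $O(k^2)$ and $O(k2^k)$, respectively.

\subsection{$(\gamma)$-semantics}

\begin{theorem}\label{thm:scheme}
For $k\ge5$, every $(\gamma)$-scheme for $k$ terms has auxiliary variables. With auxiliary variables, $(\gamma)$-schemes exist for all $k\ge1$, and their least size is $2^{2^{\Theta(k)}}$.
\end{theorem}

\begin{proof}
Let $c$ be a partial choice on a finite set $U$, with menus $A_1,\dots,A_k$, where repetitions are allowed. Let $\varphi_c$ be the complete choice-flat formula that has one individual variable for each item, states that these are distinct, and enumerates the members of $X_i$ and $\ch(X_i)$ according to $A_i$ and $c(A_i)$. Then $\varphi_c$ is $(\gamma)$-satisfiable if and only if $c$ is $(\gamma)$-liftable.

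The truth value of a formula in $X_1,\dots,X_k,Y_1,\dots,Y_k$ alone is the same for similar choices. By Example~\ref{ex:small}, such a formula is not a $(\gamma)$-scheme when $k\ge5$.

\smallskip
\emph{(Lower bound).} Let $\Gamma$ be a $(\gamma)$-scheme for $k$ terms, with $a$ atoms and $v$ individual variables. Take $c$ and $R$ from Theorem~\ref{thm:lower}, with $s=k/7-O(\log k)$, and take a model of $\varphi_c^-\wedge\Gamma$. We may regard $U$ as a subset of its universe. Form a set $V$ from one item of each region of $c$, the values of the individual variables of $\Gamma$, and one element witnessing the failure of each false atom of $\Gamma$.

Intersect the values of all set variables with $V$. The value of each term of $\Gamma$ is then intersected with $V$, so every atom of $\Gamma$ keeps its truth value. Let $c'$ be the choice similar to $c$ obtained by deleting the items outside $V$. We have shown that $\varphi_{c'}^-\wedge\Gamma$ is satisfiable, so $c'$ is $(\gamma)$-liftable. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:mono}, no item of $R$ was deleted. Hence $a+v+1\ge|R|\ge2^{2^s-2}$.

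\smallskip
\emph{(Upper bound).} Put $n:=3^k\,8^{k3^k}$. We use individual variables $x_a$ and $w_{a,i}$ and set variables $Z_{I,a}$, for $a\in[n]$, $i\in[k]$ and $\emptyset\ne I\subseteq[k]$. Write $K$ for $\{x_1,\dots,x_n\}$ and $X_I$ for $\bigcap_{j\in I}X_j$. Let $\Gamma$ be the conjunction of the following formulae.
\begin{enumerate}[label=(\roman*)]
\item $K\subseteq X_1\cup\dots\cup X_k$, and $R\ne\varnothing\Rightarrow R\cap K\ne\varnothing$ for the Boolean term $R$ describing each profile other than $0\cdots0$.
\item For all $a\in[n]$ and $i\in[k]$,
\[
x_a\in X_i\setminus Y_i\ \Rightarrow\ w_{a,i}\in K\cap X_i\ \wedge\bigwedge_{j\in[k]}\big(X_j\subseteq X_i\wedge x_a\in Y_j\Rightarrow w_{a,i}\notin X_j\big).
\]
\item For all $a,a'\in[n]$ and $i\in I\subseteq[k]$,
\[
x_a\in X_i\setminus Y_i\ \wedge\ w_{a,i}=x_{a'}\ \wedge\ \{x_a,x_{a'}\}\subseteq X_I\ \ \Rightarrow\ \ Z_{I,a'}\subsetneq Z_{I,a}.
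\]
\end{enumerate}
The size of $\Gamma$ is $n^2\,2^{O(k)}=2^{2^{O(k)}}$.

Suppose that $\varphi^-\wedge\Gamma$ has a model, and let $c$ be the partial choice that it defines. By (i), deleting the items outside $K$ leaves a choice $c'\preccurlyeq c$. Fix one index $a$ for each item of $K$. By (ii), the values $w_{a,i}$ then give a witness map for $c'$. A closed walk that does not escape would yield a cycle of strict inclusions by (iii), with $I$ the set of indices of its menus. By Lemmas~\ref{lem:witness} and~\ref{lem:mono}, $c$ is $(\gamma)$-liftable. Hence $\varphi$ is $(\gamma)$-satisfiable.

Conversely, suppose that $\varphi$ has a model satisfying $(\gamma)$, and let $c$ be the partial choice that it defines. By Theorem~\ref{thm:upper}, $c$ has a $(\gamma)$-liftable truncation on at most $n$ items. List these items as $x_1,\dots,x_n$, with repetitions if needed, and interpret the variables $w_{a,i}$ by a ranked witness map of the truncation. When $x_a\in X_I$, let $Z_{I,a}$ consist of $x_a$ and all items reachable from it by arcs lying in the layer $X_I$. Values not specified in this way are arbitrary. No closed walk lies in a single layer, so the inclusions in (iii) are strict, and $\Gamma$ holds.
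\end{proof}

\section{Conclusions}\label{sec:concl}

Among the six lifting problems of~\cite{CGMW}, the one for axiom $(\gamma)$ is the only one whose answer depends on the sizes of the Euler regions. With $k$ menus, these sizes matter up to $2^{2^{\Theta(k)}}$ and no further. The method of eliminating choice terms by a fixed list of conditions therefore extends to $(\gamma)$, but only with auxiliary variables and at doubly exponential length.

We leave two questions open. The first concerns the top exponent: our bounds place the limit points of $(\log_2\log_2t_\gamma(k))/k$ between $1/7$ and $\log_23$. The second concerns combinations of axioms. The proof of Lemma~\ref{lem:mono} applies to any conjunction of the six conditions, but the witness criterion does not account for $(\beta)$ or $(\rho)$. It would be interesting to determine the thresholds for $(\gamma)$ combined with either of these axioms.

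\end{document}
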